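# THE STEEPNESS NEEDED FOR LOCAL UNIQUENESS IN NONCONVEX BARRIER METHODS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

Under MFCQ, a second-order condition for all multipliers and strict complementarity, the log-barrier function has exactly one stationary point near a local minimizer when the barrier parameter is small. We keep the first two hypotheses, admit $k$ weakly active constraints, and ask whether other weights or another barrier restore uniqueness. The steepness of a convex monotone barrier is measured by the factor $D$ by which its partial derivatives can grow when slacks are halved. We construct a quadratic program on which every such barrier, however weighted, produces at least $\sqrt{k/6}-10D^8$ local minimizers converging to the solution. Conversely, if $p\ge1$ and $k\le (p+1)2^p+1$, the inverse power barrier of exponent $p$ has, for suitable problem-dependent weights, a locally unique $C^1$ path with convergent multipliers. Hence the exponent needed in the worst case is of order $\log k$.

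*Keywords:* barrier methods, weakly active constraints, Mangasarian–Fromovitz constraint qualification, local uniqueness, copositive quadratic forms

*AMS Subject Classification:* 90C30, 90C51, 90C31, 90C20

## 1. INTRODUCTION

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be of class $C^2$. A barrier method replaces the program

$$f(x)\to\min!\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$

by the problems

$$F(x,s)=f(x)+B_s(-g(x))\to\min!\quad\text{s.t.}\quad x\in G^0=\{x: g(x)<0\}, \tag{2}$$

where $s\downarrow0$. The usual choices are the logarithmic and the inverse power barriers with weights $w_i>0$,

$$B_s(z)=-s\sum_i w_i\ln z_i,\qquad B_s(z)=\frac sp\sum_i w_iz_i^{-p}\quad(p>0). \tag{3}$$

Fiacco and McCormick [5] obtained a locally unique smooth log-barrier path from linear independence of the active gradients (LICQ), strict complementarity and second-order sufficiency. Wright and Orban [15] and Grossmann, Klatte and Kummer [8] weakened LICQ to the Mangasarian–Fromovitz constraint qualification (MFCQ); see also [6], and [13] for semidefinite programs. By Theorem 2 of [8], the log-barrier function then has a single stationary point in a fixed neighborhood of the solution. Its Hessian at this point is uniformly positive definite, and the barrier multipliers converge.

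All these uniqueness theorems use strict complementarity. Without it, the distance of log-barrier minimizers from the solution has order $\sqrt s$ [10, 15]. Conditions for paths of isolated, possibly nonunique, minimizers of polynomial problems are given in [3]. For a quadratic form on the orthant, the stationary points of the log-barrier function are the symmetric matrix scalings studied in [11, 12].

The authors of [8] regard strict complementarity as unavoidable in their analysis, and they suggest applying their ideas to other penalty and barrier methods. We determine how steep a barrier must be if it is to give uniqueness without that hypothesis. For one prescribed barrier, symmetry easily yields counterexamples (cf. Remark 2). Our question is whether a single problem can defeat all weights and all barriers of a given steepness, even those chosen with full knowledge of the problem.

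We call $B:(0,\infty)^m\to\mathbb R$ a *barrier* if it is convex, of class $C^1$, nonincreasing in each variable, and tends to $+\infty$ at every boundary point of the orthant. With $e=(1,\dots,1)^{\mathsf T}$, it has *doubling constant* $D\ge2$ if

$$|\partial_iB(z')|\le D\,|\partial_iB(z)|\quad\text{for all } i \text{ whenever } z/2\le z'\le z\le e. \tag{4}$$

A *$D$-family* is a family $(B_s)_{s>0}$ of such barriers with $\nabla B_s(z)\to0$ as $s\downarrow0$ for every $z>0$. In (3) one has $D=2$ and $D=2^{p+1}$, respectively. These constants do not change if $sw_i$ is replaced by arbitrary positive weights $w_i(s)\to0$.

First we construct a quadratic program with $k$ weakly active constraints on which every $D$-family produces at least $\sqrt{k/6}-10D^8$ local minimizers near the solution (Theorem 1). The program may be chosen to satisfy LICQ. So uniqueness requires $D$ to grow like a power of $k$.

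Next we show that $D=\max\{4,k\}$ suffices. For an inverse power barrier with this constant and suitable weights, uniqueness, smoothness, uniform definiteness and convergence of the multipliers hold without strict complementarity (Theorem 2). The main step reflects a global minimizer of a log-barrier model across a second stationary point. The passage to the nonlinear problem follows the line-segment argument of [8].

We keep the labels of [8] and assume throughout:

**(A1)** $x^*$ is a local minimizer of (1).

**(A2)** MFCQ holds: some $u$ satisfies $\nabla g_i(x^*)^{\mathsf T}u<0$ for all $i\in I_0=\{i:g_i(x^*)=0\}$.

With $L(x,y)=f(x)+y^{\mathsf T}g(x)$, the multiplier set $Y^*=\{y\ge0:\nabla_xL(x^*,y)=0,\ y^{\mathsf T}g(x^*)=0\}$ is then nonempty and compact.

**(A4)** $u^{\mathsf T}\nabla_x^2L(x^*,y)u>0$ for all $y\in Y^*$ and all nonzero $u$ in
$$U^*=\{u:\nabla f(x^*)^{\mathsf T}u=0,\ \nabla g_i(x^*)^{\mathsf T}u\le0\ \ \forall i\in I_0\}.$$

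We put
$$I_+=\{i: y_i>0\text{ for some }y\in Y^*\},\qquad J=I_0\setminus I_+,\qquad k=\operatorname{card}J,$$
and call the constraints in $J$ *weakly active*. Strict complementarity, hypothesis (A3) of [8], means $k=0$ and is not assumed. Finally, $\|\cdot\|$ is the Euclidean norm, $G^\varepsilon=\{x\in G^0:\|x-x^*\|<\varepsilon\}$, and derivatives of $F$ refer to $x$.

## 2. HOMOGENEOUS QUADRATIC PROBLEMS

The examples of this section have the form

$$f(x)\to\min!\quad\text{s.t.}\quad x\in K=\{x\in\mathbb R^n:Ax\ge0\}. \tag{5}$$

Here $A$ has $k$ rows $a_i^{\mathsf T}$, some $x$ satisfies $Ax>0$, and $f$ is a quadratic form which is positive on $K\setminus\{0\}$. Then $x^*=0$, $Y^*=\{0\}$ and $U^*=K$. Thus (A1), (A2) and (A4) hold, and all $k$ constraints are weakly active.

Given a barrier $B$, let $F(x)=f(x)+B(Ax)$. The function $t\mapsto t^2+B(te)$ is strictly convex and tends to $+\infty$ at both ends of $(0,\infty)$. Let $t$ denote its minimizer, and put

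$$F_0=t^2+B(te),\qquad \omega=-\frac{1}{2t}\nabla B(te). \tag{6}$$

Then $\omega\ge0$ and $\sum_i\omega_i=1$. We write $\omega(E)=\sum_{i\in E}\omega_i$.

**Lemma 1.** Let $C_1,\dots,C_N$ be pairwise disjoint open sets such that

$$f(x)\ge\|Ax\|_\infty^2\quad\text{for all }x\in K\setminus(C_1\cup\dots\cup C_N). \tag{7}$$

If $F(\hat x)<F_0$ for some $\hat x\in C_j\cap G^0$, then $F$ has a local minimizer in $C_j$ of norm at most $ct$. The constant $c$ depends only on $f$ and $A$.

*Proof.* Convexity gives $B(Ax)\ge B(te)-2t\,\omega^{\mathsf T}(Ax-te)$. Hence, for $x\in G^0$,

$$F(x)-F_0\ \ge\ f(x)-2t\|Ax\|_\infty+t^2\ \ge\ f(x)-\|Ax\|_\infty^2. \tag{8}$$

Let $\Omega=\{x\in G^0:F(x)\le F(\hat x)\}$. On $\Omega$ we have $f(x)\le2t\|Ax\|_\infty$. Since $f(x)\ge\gamma\|x\|^2$ on $K$ for some $\gamma>0$, this yields $\|x\|\le ct$. The barrier property makes $\Omega$ closed, so $\Omega$ is compact.

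By (7) and (8), the disjoint open sets $C_1,\dots,C_N$ cover $\Omega$. Therefore $\Omega\cap C_j$ is compact and nonempty. A minimizer of $F$ on this set minimizes $F$ on the open set $C_j\cap G^0$. □

For weighted logarithmic barriers, three variables and six constraints already destroy uniqueness.

**Example 1.** Let $k\ge6$, and let $K\subset\mathbb R\times\mathbb R^2$ be generated by the points $(1,v_j)$, where $v_1,\dots,v_k$ are the vertices of a regular polygon on the unit circle. Write $x=(x_0,\xi)$ and normalize the $k$ facet constraints by $a_i^{\mathsf T}(1,0)=1$. For $\delta\in(0,1)$ put

$$f(x)=\gamma\big((1+\delta)x_0^2-\|\xi\|^2\big),\qquad \gamma=4/\sin^2(\pi/k).$$

Take the sectors $C_j=\{x:v_j^{\mathsf T}\xi>\|\xi\|\cos(\pi/k)\}$. A point of $K$ outside all of them satisfies $\|\xi\|\le x_0\cos(\pi/k)$ and $\|Ax\|_\infty\le2x_0$. So (7) holds.

The point $x^j=\delta^{-1/2}(1,(1-\delta)v_j)\in C_j$ satisfies $f(x^j)\le3\gamma$. Its slacks equal $\delta^{1/2}$ on the set $E_j$ of the two facets through $(1,v_j)$. The other slacks are at least $\kappa\delta^{-1/2}$, where $\kappa\in(0,1]$ depends only on $k$. For $B(z)=-\sum_iw_i\ln z_i$ we have $w_i=2t^2\omega_i$, and therefore

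$$F(tx^j)-F_0\le t^2\Big(3\gamma+2\ln\frac1\kappa-\big(1-2\omega(E_j)\big)\ln\frac1\delta\Big).$$

Fix $\delta$ so small that the right side is negative whenever $\omega(E_j)\le2/5$. Since $\sum_j\omega(E_j)=2$, at most four indices violate this bound. Hence *every* choice of positive weights gives at least $k-4$ local minimizers. They tend to $0$ with the weights, because $2t^2=\sum_iw_i$.

Steeper barriers charge more for small slacks. We therefore need many test points whose smallest slack is bounded below independently of $k$. The construction uses the four-wise independent signs obtained from BCH codes, cf. [1], and a fourth moment estimate of the kind used in [4].

**Lemma 2.** Let $d\ge2$ be a power of two and $k\ge6d^2$. There are a problem (5) with $k$ constraints, pairwise disjoint open cones $C_1,\dots,C_{2d}$ satisfying (7), pairwise disjoint index sets $E_1,\dots,E_{2d}$ and points $x^j\in C_j$ such that

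$$f(x^j)\le\tfrac45,\qquad a_i^{\mathsf T}x^j\ge2^{-8}\ \ (i\in E_j),\qquad a_i^{\mathsf T}x^j\ge1\ \ (i\notin E_j). \tag{9}$$

One may require either that $n=d+1$, or that $n=k$ and $A$ is the identity.

*Proof.* *Part 1: the cone.* Let $\mathbb F$ be the field with $d$ elements and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. Write $x=(x_0,\xi)$ with $\xi=(\xi_h)_{h\in\mathbb F}$. For $\alpha,\beta,l\in\mathbb F$ put

$$S_{\alpha\beta}=\sum_h\chi(\alpha h+\beta h^3)\,\xi_h,\qquad R_{\alpha l}=\sum_{h\ne l}\chi(\alpha h)\,\xi_h,$$

and define $K$ by

$$\tfrac56|S_{\alpha\beta}|\le x_0,\qquad |\xi_l|+\tfrac12|R_{\alpha l}|\le x_0\qquad\forall\,\alpha,\beta,l. \tag{10}$$

Resolving the absolute values gives $2d^2+4d^2$ inequalities $a_i^{\mathsf T}x=x_0-b_i^{\mathsf T}\xi\ge0$. Repeat one of the first kind until there are $k$ in total. The point $(1,0)$ is strictly feasible. Since $-b_i$ occurs together with $b_i$, we have $\|Ax\|_\infty\le2x_0$ on $K$.

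Let $\mathbb E$ denote the average over $\alpha,\beta$. Orthogonality of characters yields

$$\mathbb E R_{\alpha l}^2=\|\xi\|^2-\xi_l^2,\qquad \mathbb E S_{\alpha\beta}^2=\|\xi\|^2,\qquad \mathbb E S_{\alpha\beta}^4=3\|\xi\|^4-2\sum_h\xi_h^4. \tag{11}$$

For the last formula, note that $(h_1,\dots,h_4)$ contributes exactly when $\sum h_\nu=\sum h_\nu^3=0$. In characteristic two, the first equation gives $\sum h_\nu^3=(h_1+h_2)(h_1+h_3)(h_2+h_3)$. So the contributing quadruples are those consisting of two equal pairs.

*Part 2: the objective.* As cones $C_j$ take the $2d$ disjoint sets $\{x:\pm\xi_l>\|\xi\|/\sqrt2\}$. Let $x\in K$ lie in one of them, and put $b=(\|\xi\|^2-\xi_l^2)^{1/2}<|\xi_l|$. By (10) and (11),

$$x_0^2\ge(|\xi_l|+b/2)^2\ge\xi_l^2+b^2=\|\xi\|^2.$$

If $x\in K$ lies in none of them, then $\sum_h\xi_h^4\le\|\xi\|^4/2$. Now (11) and $\mathbb E S^4\le(\max S^2)\,\mathbb E S^2$ give $\max S_{\alpha\beta}^2\ge2\|\xi\|^2$. Hence $\|\xi\|^2\le0.72\,x_0^2$ by (10). Consequently

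$$f(x)=15\big((1+10^{-4})x_0^2-\|\xi\|^2\big)$$

is positive on $K\setminus\{0\}$, and

$$f(x)\ge4.2\,x_0^2>\|Ax\|_\infty^2\quad\text{for all nonzero }x\in K\setminus\textstyle\bigcup_jC_j. \tag{12}$$

*Part 3: the test points.* For the cone with index $l$ and sign $\pm$, define $x^j$ by $x_0=6$, $\xi_l=\pm(6-2^{-8})$ and $\xi_h=0$ for $h\ne l$. Then

$$f(x^j)\le15\,(0.0036+12/256)<4/5.$$

Let $E_j$ consist of the inequalities of the second kind in (10) with this index $l$ in which $|\xi_l|$ is resolved with this sign. These sets are pairwise disjoint, and the slacks of $x^j$ on $E_j$ equal $2^{-8}$. All other slacks of the second kind are at least $3$, and those of the first kind are at least $1$. This proves the lemma with $n=d+1$.

*Part 4: the orthant.* Since $\|\xi\|\le x_0$ on $K$, the matrix $A$ is injective. Let $P$ be a left inverse and put

$$f_M(z)=f(Pz)+M\|z-APz\|^2,\qquad z\in\mathbb R^k.$$

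We claim that, for large $M$, every nonzero $z\ge0$ satisfies $f_M(z)>0$, and even $f_M(z)>\|z\|_\infty^2$ if $Pz\notin\bigcup_jC_j$. Otherwise there are violating unit vectors for a sequence $M\to\infty$. A subsequence violates the same assertion and converges to some $z$ with $z=APz$. Then $x=Pz\in K\setminus\{0\}$ contradicts either $f(x)>0$ or (12). Thus $f_M$, the cones $P^{-1}(C_j)$ and the points $Ax^j$ have the required properties on the orthant. □

**Theorem 1.** For every $k\ge24$ there is a quadratic program (5) with $k$ constraints which satisfies (A1), (A2) and (A4) at $x^*=0$ and has the following property. For every $D\ge2$, every $D$-family $(B_s)$ and every $\varepsilon>0$, the function $F(\cdot,s)$ has at least

$$\sqrt{k/6}-10D^8$$

local minimizers in $G^\varepsilon$ for all sufficiently small $s$. The constraints may be taken to be $x\ge0$, so that LICQ holds.

*Proof.* Choose a power of two $d\ge2$ with $6d^2\le k<24d^2$, and take either problem from Lemma 2. Define $t$, $F_0$ and $\omega$ by (6) for $B=B_s$. For fixed $t'>0$, the derivative $2t'+e^{\mathsf T}\nabla B_s(t'e)$ is positive for small $s$. Hence $t\to0$ as $s\downarrow0$, and we may assume $t\le1$ and $ct<\varepsilon$.

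Fix $j$, and let $z_i=2^{-8}$ for $i\in E_j$ and $z_i=1$ otherwise. Monotonicity, convexity and eight applications of (4) give

$$B(tAx^j)\le B(tz)\le B(te)+t\sum_{i\in E_j}|\partial_iB(tz)|\le B(te)+2t^2D^8\omega(E_j).$$

Together with (9), this shows

$$F(tx^j,s)-F_0\le t^2\big(2D^8\omega(E_j)-\tfrac15\big).$$

The sets $E_j$ are disjoint and $\sum_i\omega_i=1$. So the right side is nonnegative for at most $10D^8$ indices $j$. For every other index, Lemma 1 provides a local minimizer in $C_j\cap G^\varepsilon$. Finally, $2d>\sqrt{k/6}$. □

**Remark 1.** Theorem 1 does not require separability. For instance, its version with $n=d+1$ covers the volumetric barrier $\frac s2\ln\det\sum_iz_i^{-2}a_ia_i^{\mathsf T}$ of [14], which satisfies (4) with $D=8$.

For sums of one-variable $D$-families and fixed $D$, the number of local minimizers can even be exponential in $k$. Indeed, Theorem 1 gives at least two of them for $k_0=\lceil700D^{16}\rceil$ constraints. For $N$ independent copies of that problem, $F$ splits into $N$ summands. Hence it has at least $2^N=2^{k/k_0}$ local minimizers near $0$.

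## 3. THE NONLINEAR PROBLEM

We return to (1) under (A1), (A2) and (A4), and consider, for $p\ge1$ and $q=p+1$,

$$F(x,s)=f(x)+\frac sp\sum_{i=1}^mw_i\,(-g_i(x))^{-p}. \tag{13}$$

Choosing the weights amounts to rescaling the constraints. With $z_i=-g_i(x)$ and the *barrier multipliers* $y_i=sw_iz_i^{-q}$, we have

$$\nabla F(x,s)=\nabla_xL(x,y),\qquad \nabla^2F(x,s)=\nabla_x^2L(x,y)+q\sum_i\frac{y_i}{z_i}\nabla g_i(x)\nabla g_i(x)^{\mathsf T}. \tag{14}$$

Fix arbitrary weights $w_i>0$ for $i\notin J$. Since all $y\in Y^*$ vanish outside $I_+$, strict concavity shows that

$$\sum_{i\in I_+}w_i^{1/q}y_i^{p/q}\to\max!\quad\text{s.t.}\quad y\in Y^* \tag{15}$$

has a unique solution $\mu$. It takes the place of the analytic center in [8]. Centers of this type are known from linear programming [2].

**Theorem 2.** Assume (A1), (A2), (A4) and

$$p\ge1,\qquad k\le(p+1)2^p+1. \tag{16}$$

Then there are weights $w_i>0$, $i\in J$, and constants $\varepsilon,\bar s,C^*>0$ such that the following holds for (13).

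(i) For $s\in(0,\bar s)$, the function $F(\cdot,s)$ has exactly one stationary point $x(s)$ in $G^\varepsilon$, and this point minimizes $F(\cdot,s)$ on $G^\varepsilon$. The matrices $\nabla^2F(x(s),s)$ are uniformly positive definite, and $x(\cdot)$ is of class $C^1$ on $(0,\bar s)$.

(ii) The barrier multipliers $y(s)$ converge to $\mu$ as $s\downarrow0$, and

$$\|x(s)-x^*\|+\operatorname{dist}(y(s),Y^*)\le C^*s^{1/(p+2)}. \tag{17}$$

If $k\ge1$, the exponent in (17) is exact.

We begin by defining the weights. Put $a_i=-\nabla g_i(x^*)$ and

$$T=\{u:a_i^{\mathsf T}u=0\ \ \forall i\in I_+\},\qquad Q(u,v)=u^{\mathsf T}\nabla^2_xL(x^*,\mu)v.$$

The KKT conditions give $\nabla f(x^*)\perp T$ and $U^*=\{u\in T:a_i^{\mathsf T}u\ge0\ \forall i\in J\}$.

Every solvable linear program has a strictly complementary pair of primal and dual solutions [7]. Apply this to the minimization of $\nabla f(x^*)^{\mathsf T}u$ subject to $a_i^{\mathsf T}u\ge0$, $i\in I_0$. We obtain $y^*\in Y^*$ with $y_i^*>0$ on $I_+$, and a point

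$$\bar u\in U^+=\{u\in T:a_i^{\mathsf T}u>0\ \ \forall i\in J\}.$$

By (A4), $Q(u,u)$ grows quadratically on $U^*$. Therefore the log-barrier model

$$\tfrac12Q(u,u)-\sum_{i\in J}\ln(a_i^{\mathsf T}u)\to\min!\quad\text{s.t.}\quad u\in U^+ \tag{18}$$

has a global minimizer. Choose one, call it $u^0$, and set

$$w_i=(a_i^{\mathsf T}u^0)^p,\qquad \ell_i(u)=\frac{a_i^{\mathsf T}u}{a_i^{\mathsf T}u^0}\qquad(i\in J). \tag{19}$$

These weights and condition (16) are in force in the next three lemmas.

**Lemma 3.** The point $u^0$ is the only $u\in U^+$ satisfying

$$Q(u,v)=\sum_{i\in J}\ell_i(u)^{-q}\ell_i(v)\qquad\forall v\in T. \tag{20}$$

Moreover,

$$Q(v,v)+q\sum_{i\in J}\ell_i(v)^2>0\qquad\forall v\in T\setminus\{0\}. \tag{21}$$

*Proof.* For $k=0$ we have $U^+=U^*=T$ and $u^0=0$, and both assertions follow from (A4). Let $k\ge1$. All sums run over $J$.

The optimality conditions for (18) read

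$$Q(u^0,v)=\sum\ell_i(v),\qquad Q(v,v)+\sum\ell_i(v)^2\ge0\qquad\forall v\in T. \tag{22}$$

So $u^0$ solves (20). Since $q>1$, the left side of (21) can be nonpositive only if all $\ell_i(v)$ vanish. In that case $v\in U^*$, and (A4) applies. This proves (21).

Now let $u\in U^+$ solve (20). Taking $v=u^0$ and $v=u$ gives $Q(u,u^0)=\sum\ell_i(u)^{-q}$ and $Q(u,u)=\sum\ell_i(u)^{-p}$. Put

$$\lambda=\frac{Q(u,u^0)}{Q(u,u)}>0,\qquad r_i=\frac1{\lambda\ell_i(u)}-1>-1.$$

Then $\sum(1+r_i)^q=\sum(1+r_i)^p$, that is,

$$\sum\psi(r_i)=0,\qquad\text{where }\psi(r)=r(1+r)^p. \tag{23}$$

The minimum of $\psi$ on $(-1,\infty)$ is $-q^{-1}(p/q)^p\ge-1/(2q)$. Hence (23) and (16) give $\psi(r_i)\le(k-1)/(2q)\le2^{p-1}$. For $\delta=1/(p+2)$, Bernoulli's inequality yields

$$\psi(1-\delta)=2^p(1-\delta)(1-\delta/2)^p\ge2^p(1-\delta-p\delta/2)=2^{p-1}.$$

As $\psi$ increases strictly on $[0,\infty)$, all $r_i$ are at most $1-\delta$.

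Consider the reflected point $u'=2\lambda u-u^0\in T$. By the definition of $\lambda$,

$$Q(u',u')=Q(u^0,u^0),\qquad \ell_i(u')=\frac{1-r_i}{1+r_i}>0.$$

So $u'$ is feasible for (18). Global optimality of $u^0$ gives $\sum\ln\ell_i(u')\le0$, which means

$$\sum\operatorname{artanh}r_i\ge0. \tag{24}$$

On the other hand, $\operatorname{artanh}r<\psi(r)$ for all nonzero $r\in(-1,1-\delta]$. For $r<0$ this follows from $\operatorname{artanh}r<r<\psi(r)$. For $0<r\le1-\delta$, the power series gives

$$\operatorname{artanh}r\le r+\frac{r^3}{3(1-r^2)}<r+\frac{p+2}{6}\,r^2\le r+pr^2\le\psi(r).$$

Thus (23) and (24) force $r_i=0$, and so $\ell_i(u)=1/\lambda$, for all $i$.

By (20) and (22), $k\lambda^q=Q(u,u^0)=k/\lambda$, whence $\lambda=1$. Now $v=u-u^0$ satisfies $\ell_i(v)=0$ for all $i$. Therefore $v\in U^*$ and $Q(v,v)=Q(u,v)-Q(u^0,v)=0$. By (A4), $u=u^0$. □

The two groups of active constraints have slacks of different size. Put

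$$\sigma=s^{1/q},\qquad\tau=s^{1/(q+1)}.$$

Since $q>1$, we have $s=o(\tau^2)$, $\tau^2=o(\sigma)$ and $\sigma=o(\tau)$. The multipliers can be written as

$$y_i=w_i(\sigma/z_i)^q=\tau\,w_i(\tau/z_i)^q. \tag{25}$$

**Lemma 4.** Let $s\downarrow0$ along a sequence, and let $x^s\in G^0$ be stationary points of $F(\cdot,s)$ with $x^s\to x^*$. Denote their slacks and multipliers by $z$ and $y$. Then $\mu_i>0$ on $I_+$, and

$$\frac{x^s-x^*}{\tau}\to u^0,\qquad y\to\mu,$$

$$\frac{z_i}{\sigma}\to\Big(\frac{w_i}{\mu_i}\Big)^{1/q}\ \ (i\in I_+),\qquad \frac{z_i}{\tau}\to a_i^{\mathsf T}u^0\ \ (i\in J). \tag{26}$$

*Proof.* The asserted limits do not depend on the sequence, so we may pass to subsequences freely. Put $h=x^s-x^*$ and $\rho=\|h\|$.

*Part 1: two estimates.* For $i\notin I_0$ we have $y_i=O(s)$. Multiplying $\nabla_xL(x^s,y)=0$ by the vector from (A2) shows that $y$ is bounded. So we may assume $y\to\bar y\in Y^*$.

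Since $\nabla_xL(x^*,y^*)=0$ and $\nabla_xL(x^s,y)=0$,

$$L(x^s,y^*)-L(x^*,y^*)=O(\rho^2),\qquad L(x^*,y)-L(x^s,y)=O(\rho^2).$$

Adding these relations gives $\sum_iy_i^*z_i=\sum_iy_iz_i+O(s+\rho^2)$. By (25), $y_iz_i=\sigma w_i^{1/q}y_i^{p/q}=O(\sigma)$. Hence

$$z_i=O(\sigma+\rho^2)\qquad(i\in I_+). \tag{27}$$

Next expand $\nabla_xL(x^s,y)=0$ at $x^*$ and multiply by a fixed $v\in T$. This yields

$$\sum_{i\in J}y_i\,a_i^{\mathsf T}v=v^{\mathsf T}\nabla_x^2L(x^*,\bar y)h+o(\rho)+O(s). \tag{28}$$

*Part 2: $\rho=O(\tau)$.* Suppose that $\rho/\tau\to\infty$ and $h/\rho\to u$. For $i\in I_0$ we have $z_i/\rho\to a_i^{\mathsf T}u\ge0$, and by (27) this limit vanishes on $I_+$. So $u$ is a unit vector in $U^*$.

If $i\in J$ and $a_i^{\mathsf T}u>0$, then (25) gives $y_i/\rho=O((\tau/\rho)^{q+1})\to0$. Taking $v=u$ in (28) and dividing by $\rho$, we obtain $u^{\mathsf T}\nabla^2_xL(x^*,\bar y)u=0$. This contradicts (A4).

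*Part 3: the multipliers.* Now (27) reads $z_i=O(\sigma)$. By (25), $\bar y_i>0$ and $z_i/\sigma\to(w_i/\bar y_i)^{1/q}$ for $i\in I_+$. Every $y'\in Y^*$ satisfies $\sum_{i\in I_+}(y_i'-\bar y_i)a_i=0$. Since $z_i=a_i^{\mathsf T}h+O(\tau^2)$ on $I_+$ and $\tau^2=o(\sigma)$, it follows that

$$\sum_{i\in I_+}(y'_i-\bar y_i)(w_i/\bar y_i)^{1/q}=0\qquad\forall y'\in Y^*.$$

This is sufficient for optimality in the concave problem (15). Thus $\bar y=\mu$.

*Part 4: the primal limit.* Let $h/\tau\to u$. Then $z_i/\tau\to a_i^{\mathsf T}u$ on $I_0$, and $u\in T$ by (27). Taking $v=\bar u$ in (28) shows that $y_i/\tau$ is bounded for $i\in J$. By (25), this implies $u\in U^+$ and $y_i/\tau\to w_i(a_i^{\mathsf T}u)^{-q}$ on $J$. Dividing (28) by $\tau$ and using (19), we see that $u$ solves (20). Hence $u=u^0$ by Lemma 3. □

As in [8], we now examine the segment between two stationary points.

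**Lemma 5.** Let $x^s$ and $\tilde x^s$ be two sequences as in Lemma 4, possibly equal. For small $s$, the segments $[x^s,\tilde x^s]$ lie in $G^0$, and $\nabla^2F(\cdot,s)$ is uniformly positive definite on them.

*Proof.* By Lemma 4, the segments have length $O(\tau)$. Along them, each $g_i$ differs from its affine interpolant by $O(\tau^2)=o(\sigma)$. So (26) holds uniformly on the segments, and they lie in $G^0$ for small $s$. By (25) and (19), the multipliers at their points satisfy, again uniformly,

$$y\to\mu,\qquad y_i/z_i\to\infty\ \ (i\in I_+),\qquad y_i/z_i\to(a_i^{\mathsf T}u^0)^{-2}\ \ (i\in J).$$

Suppose that, along a subsequence, there are points $\hat x^s$ on the segments and unit vectors $v^s\to v$ with $\limsup\,(v^s)^{\mathsf T}\nabla^2F(\hat x^s,s)v^s\le0$. The dyadic terms in (14) are positive semidefinite. Those with $i\in I_+$ have coefficients tending to infinity, which forces $v\in T$. Dropping the dyadic terms with $i\notin J$ and passing to the limit gives $Q(v,v)+q\sum_{i\in J}\ell_i(v)^2\le0$. This contradicts (21). □

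**Completing the proof of Theorem 2.** There are $\varepsilon,\bar s>0$ such that $F(\cdot,s)$ has at most one stationary point in $G^\varepsilon$ for $s<\bar s$. Otherwise we would find stationary points $x^s\ne\tilde x^s$ converging to $x^*$ along a sequence $s\downarrow0$. By Lemma 5, $F(\cdot,s)$ would be strictly convex on the segment between them, which is impossible.

By (A4), $x^*$ is a strict local minimizer. Decrease $\varepsilon$ so that it is the only minimizer of (1) in the closed $\varepsilon$-ball around $x^*$. By (A2), $x^*$ lies in the closure of $G^0$. The barrier property provides a minimizer $x(s)$ of $F(\cdot,s)$ on the intersection of $G^0$ with that ball. For every $x\in G^\varepsilon$,

$$f(x(s))\le F(x(s),s)\le F(x,s)\to f(x).$$

Letting $x\to x^*$ gives $\limsup f(x(s))\le f(x^*)$, and hence $x(s)\to x^*$. For small $s$, the point $x(s)$ therefore lies in $G^\varepsilon$ and is stationary. Lemma 5 gives uniform positive definiteness after decreasing $\bar s$. The implicit function theorem and uniqueness show that $x(\cdot)$ is of class $C^1$. This proves (i).

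Lemma 4 gives $y(s)\to\mu$ and $\|x(s)-x^*\|/\tau\to\|u^0\|$, where $u^0\ne0$ if $k\ge1$. Further, $y(s)\ge0$, $\nabla_xL(x^*,y(s))=O(\tau)$ and $y(s)^{\mathsf T}g(x^*)=O(s)$. By Hoffman's lemma [9], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. So $\operatorname{dist}(y(s),Y^*)=O(\tau)$, and (ii) follows. □

**Remark 2.** The choice of weights cannot be omitted, however large $p$ is. Minimize $2x_1^2-x_2^2$ subject to $x_1\pm x_2\ge0$ and $x_1/7\ge0$, and take $w=e$. Here $k=3$, so (16) holds for every $p\ge1$. The point with $x_2=0$ and $4x_1^{p+2}=s(2+7^p)$ is stationary, and there

$$\partial^2F/\partial x_2^2=-2+\frac{8(p+1)}{2+7^p}<0.$$

It is thus a second stationary point besides the minimizer, and it tends to $0$ with $s$.

The two theorems determine the order of the exponent needed. Let $p^*(k)$ be the infimum of all $p>0$ with the following property: for every problem (1) satisfying (A1), (A2) and (A4) with at most $k$ weakly active constraints, there are weights and $\varepsilon>0$ such that (13) has exactly one stationary point in $G^\varepsilon$ for all small $s$.

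**Corollary 1.** For $k\ge24$,

$$\tfrac1{16}\log_2k-2\ \le\ p^*(k)\ \le\ \log_2k.$$

*Proof.* The exponent $p=\log_2k$ satisfies (16). Conversely, by Theorem 1, any exponent with the stated property satisfies $\sqrt{k/6}\le10D^8+1\le11D^8$ with $D=2^{p+1}$. Hence $k\le726\cdot2^{16(p+1)}\le2^{16(p+2)}$. □

The best constant between $1/16$ and $1$ is left open. The weights (19) depend on a global minimizer of the possibly nonconvex model (18). Theorem 2 therefore shows that a good scaling exists, but it gives no efficient way to compute one.
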